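\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{sectsty}
\usepackage{indentfirst}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\sectionfont{\centering}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{Extreme Outcomes in Random Matching Markets with Mallows Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
Let $n$ men and $n+k$ women draw their preferences independently from Mallows distributions with a fixed coefficient $\phi\in(0,1)$, and put $D=\log n/\log(1/\phi)$. Wang (2026) showed that stably matched partners differ in rank by $O(\log(n+k))$ with high probability if $k$ is polynomial in $n$. We show that the largest rank gap is $D+O(1)$ in probability, in every stable matching and for every $k\geq0$. The logarithm is therefore necessary, and the restriction on $k$ is not. Losses and multiplicity have a smaller scale. With high probability, the largest amount by which a man's ranking of his wife exceeds his own rank is asymptotic to $\sqrt{2D}$, and the largest number of stable partners of a man is asymptotic to $2\sqrt{D}$. If the lists keep their Mallows distributions but may depend on one another, the worst-case values of these three quantities are asymptotic to $2D$, $D$ and $2D$.
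\end{abstract}

\section{Introduction and Literature}

The marriage model of \citet{gs} guarantees that a stable matching exists, but it leaves open what any one participant can count on receiving. Random markets make this question quantitative. When preferences are independent and uniform, the answer depends heavily on circumstances. The proposing side of a balanced market does far better than the other side \citep{pittel}, a typical agent has of order $\log n$ stable partners \citep{kmp}, and one extra agent hands the advantage to the short side \citep{akl}.

\medskip
Agreement about who is desirable changes the picture. \citet{hs} bound the rank gap between partners by the amount of disagreement among the preference lists. \citet{wang} applies their inequality to lists drawn from Mallows distributions with fixed coefficients, in a market with $n$ men and $n+k$ women. He finds that all rank gaps are $O(\log(n+k))$ with high probability when $k$ is polynomial in $n$, and he deduces assortative matching and asymptotic equivalence of welfare. \citet{hlm} show that a balanced Mallows market breaks into many small pieces and has exponentially many stable matchings. \citet{gmm} let the men's lists be arbitrary and draw the women's lists from distributions that satisfy a regularity condition. When long inversions are exponentially unlikely, they bound the expected rank difference between a woman's best and worst stable partners by a constant. They also divide the market into blocks of size $O(\log n)$, which bounds every agent's number of stable partners by $O(\log n)$.

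\medskip
In these papers the guarantees that hold for all agents at once are logarithmic upper bounds. We determine how far such guarantees can be improved in the Mallows model, for four quantities. The \emph{central gap} of a couple is the difference between their positions in the common reference orders. Their \emph{mutual gap} is the difference between the ranks they give each other. A man's \emph{shortfall} is the rank he gives his wife minus his own position, so it measures his loss relative to a market with unanimous preferences. The fourth quantity is a man's number of stable partners. Wang's argument bounds each of the four by $O(\log(n+k))$.

\medskip
Fix the men's and women's coefficients $\phi_m,\phi_w\in(0,1)$, and put $D_m=\log n/\log(1/\phi_m)$ and $D_w=\log n/\log(1/\phi_w)$. Our results give the following leading terms for the largest value in the market, for every imbalance $k\geq 0$. The first three rows hold in every stable matching.
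\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\hline
 & independent lists & worst joint law with Mallows marginals\\
\hline
central gap & $\max\{D_m,D_w\}$ & $D_m+D_w$\\
mutual gap & $\max\{D_m,D_w\}$ & $2\max\{D_m,D_w\}$\\
shortfall of a man & $\sqrt{2D_w}$ & $D_w$\\
stable partners of a man & $2\sqrt{D_w}$ & $2D_w$\\
\hline
\end{tabular}
\end{center}
With independent lists, the error in the first two rows is bounded in probability (Theorem~\ref{thm:gap}). In the last two rows the next term is positive and has exact order $\log\log n$ (Theorem~\ref{thm:root}), and the upper bounds hold even if the men's lists are arbitrary, provided they are independent of the women's lists (Proposition~\ref{prop:onesided}). The errors in the right column are $O(\log\log n)$ (Theorem~\ref{thm:dep}).

\medskip
The two scales have a simple source. A gap of $d$ requires only that one agent overrate someone by about $d$ places, which has probability exponentially small in $d$. A shortfall of $s$ requires $s$ different women to prefer $s$ different lower-ranked men to the same man. Their misjudgments add up to at least $1+2+\dots+s$ places, so the probability is exponentially small in $s^2$. A less obvious count shows that $N$ stable partners require misjudgments adding up to about $N^2/4$ places. Dependence allows many rare misjudgments to occur together, and this restores the logarithm. Wang's proof goes through with a union bound over single lists, so the right column marks the limit of any argument that, like his, needs only the distribution of each list. Finally, we show that his welfare ratios converge at rate $1/n$, and that this rate is exact for the comparison of the two extreme stable matchings. All of these results concern fixed coefficients, and our constants are not uniform as a coefficient tends to one.

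\section{Setup and Notation}

There are men $m_1,\dots,m_n$ and women $w_1,\dots,w_{n+k}$, where $k=k(n)\geq0$ is arbitrary. An agent's subscript is his or her position in the central order, and we call it the agent's \emph{index}. Each agent strictly ranks the whole other side and prefers any partner to being single. We write $r_x(y)$ for the position of $y$ on the list of $x$, with $1$ the best. A matching is \emph{stable} if no man and woman both prefer each other to their current situations. Two agents are \emph{stable partners}, or a \emph{stable pair}, if some stable matching pairs them.

\medskip
We use the following classical facts \citep[Chapter 1]{gi}. Men-proposing deferred acceptance produces the same stable matching $\mu_M$ whatever the order of proposals. Among stable matchings, $\mu_M$ is best for every man and worst for every woman, and there is a stable matching $\mu_W$ with the opposite property. All stable matchings match the same set of agents. Here that set includes every man.

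\medskip
An \emph{inversion} of a list is a pair of indices $(a,b)$ such that $a<b$ and $b$ is ranked above $a$. Its \emph{endpoints} are $a$ and $b$, and its \emph{span} is $b-a$. The measure $F_{\phi,l}$ of \citet{mallows} gives each ordering of $\{1,\dots,l\}$ probability proportional to $\phi$ raised to its number of inversions. In a \emph{Mallows market}, each man's list has law $F_{\phi_m,n+k}$ and each woman's list has law $F_{\phi_w,n}$. The market is \emph{independent} if the lists are mutually independent. Unless we say so, their joint law is arbitrary. We put $\phi=\max\{\phi_m,\phi_w\}$ and $D=\max\{D_m,D_w\}$.

\medskip
For a stable matching $\mu$, the largest central gap, mutual gap and shortfall are
\[
G(\mu)=\max_{(m_i,w_j)\in\mu}|i-j|,\qquad
\Gamma(\mu)=\max_{(m,w)\in\mu}|r_m(w)-r_w(m)|,\qquad
S(\mu)=\max_{i\leq n}\big(r_{m_i}(\mu(m_i))-i\big).
\]
We denote by $N$ the largest number of stable partners of any man.

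\medskip
The letters $c$ and $C$ denote positive constants that depend only on $\phi_m$ and $\phi_w$ and may change from line to line. In particular, they depend on neither $k$ nor the joint law. We always take $n$ large. An event holds \emph{with high probability} if its probability tends to one as $n\to\infty$.

\section{Extreme Outcomes under Correlated Preferences}

\subsection{Preliminaries}

We recall three standard properties of a Mallows list with coefficient $\psi\in\{\phi_m,\phi_w\}$; see, for example, \citet{bp}.
\begin{itemize}
\item The list can be built by inserting $1,2,\dots$ in turn. The number $\kappa_b$ of smaller indices ranked below $b$ has probability proportional to $\psi^t$ of being $t\in\{0,\dots,b-1\}$, and the $\kappa_b$ are independent. Thus $\PP(\kappa_b=t)\geq(1-\psi)\psi^t$ for $0\leq t<b$, and $\PP(\kappa_b\geq t)\leq\psi^t$.
\item The list can also be built from the top. Given the entries so far, an unused index with $t$ smaller unused indices comes next with probability at least $(1-\psi)\psi^t$.
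\item The orders induced on disjoint intervals of indices are independent Mallows lists with coefficient $\psi$.
\end{itemize}
A list \emph{splits at $u$} if its first $u$ entries are $1,\dots,u$ in some order. Put $\theta=\prod_{t\geq1}(1-\phi^t)>0$.

\begin{lemma}\label{lem:mallows}
A Mallows list with coefficient $\psi\in\{\phi_m,\phi_w\}$ has the following properties.
\begin{enumerate}
\item[(a)] For every integer $t$, index $a$ has position at most $a-t$ with probability at most $\phi^t$, and position at least $a+t$ with probability at most $\phi^t$.
\item[(b)] A given pair of indices $(a,a+t)$ is an inversion with probability between $(1-\psi)^2t\psi^t$ and $t\psi^t$.
\item[(c)] The list splits at $u$ with probability at least $\theta$. Given that it does, its two parts are independent Mallows lists.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is trivial for $t\leq0$. For $t>0$ the first event implies $\kappa_a\geq t$. The second bound follows because reversing both the list and the indices preserves the number of inversions.

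For (b), restrict the list to $[a,a+t]$. By the same symmetry, before the last insertion $a$ has position $p\in\{1,\dots,t\}$ with probability between $(1-\psi)\psi^{p-1}$ and $\psi^{p-1}$. The last index is then inserted above $a$ with probability between $(1-\psi)\psi^{t-p+1}$ and $\psi^{t-p+1}$. Sum over $p$.

For (c), the list splits at $u$ exactly when $\kappa_b<b-u$ for all $b>u$. The number of inversions of a split list is the sum of those of its parts.
\end{proof}

The next lemma is a local form of the bound of \citet{hs}. It also lets us ignore the lists of two agents, which will give us independence later. If a couple has indices $a\leq b$, its \emph{length} is $b-a$. When $a<b$, its \emph{leader} is the member with index $a$.

Let $E$ be a set containing at most one man and at most one woman, and let $z$ be an index. Define $\rho(z,E)$ as the largest integer $g\geq3$ for which some agent outside $E$, with index within $4g$ of $z$, has an inversion of span at least $g/3$ with an endpoint within $2g$ of $z$. If there is no such $g$, put $\rho(z,E)=2$. This variable does not depend on the lists of the agents in $E$. In any Mallows market, Lemma~\ref{lem:mallows}(b) and a union bound give
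\begin{equation}\label{eq:rho}
\PP(\rho(z,E)\geq g)\leq Ce^{-cg}.
\end{equation}

\begin{lemma}\label{lem:local}
In any stable matching, a couple that has a member of index $p$, and has no leader in $E$, has length at most $\max\{\rho(z,E),|p-z|\}$.
\end{lemma}

\begin{proof}
Call a couple with indices $a<b$ \emph{near} if its leader is outside $E$ and the distance from $z$ to $[a,b]$ is at most $b-a$. If the couple in the statement is longer than $|p-z|$, it is near. So it suffices to show that a longest near couple has length $g\leq\rho(z,E)$, and we may assume $g\geq3$. Let its leader be $x$, with index $a$, and let the other member be $y$, with index $b=a+g$. Both indices are within $2g$ of $z$.

Of the $b-1$ agents on $y$'s side with index less than $b$, at most $a-1$ have partners of index less than $a$. Hence at least $g$ of them are single or have partners of index greater than $a$. Among these, at most one is in $E$, fewer than $g/3$ have index greater than $b-g/3$, and fewer than $g/3$ have partners of index less than $a+g/3$. This leaves an agent $y'\notin E$, of index $j\leq b-g/3$, who is single or has a partner $x'$ of index $a'\geq a+g/3$.

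If $x$ prefers $y$ to $y'$, the inversion $(j,b)$ on the list of $x$ shows that $g\leq\rho(z,E)$. Otherwise stability forces $y'$ to be matched and to have the inversion $(a,a')$. If $j<a-2g$, then $(y',x')$ is a near couple of length greater than $2g$, because $[j,a']$ contains $a$. This contradicts the choice of $g$. Hence $|j-z|\leq4g$, and again $g\leq\rho(z,E)$.
\end{proof}

A large shortfall forces inversions on many different lists.

\begin{lemma}\label{lem:short}
Let $\mu$ be stable, and let $x$ be a matched agent of index $a$ with $r_x(\mu(x))\geq a+s$, where $s\geq1$. Then there are $1\leq t_1<\dots<t_s$ such that, for each $\ell$, the agent of index $a+t_\ell$ on $x$'s side is matched to someone who has the inversion $(a,a+t_\ell)$. In particular, $\sum_\ell t_\ell\geq s^2/2$.
\end{lemma}

\begin{proof}
Agent $x$ prefers at least $a+s-1$ agents to $\mu(x)$. By stability, each of them has a partner whom they prefer to $x$. At most $a-1$ of those partners have index less than $a$.
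\end{proof}

From now on, fix $B=\lceil C_0\log n\rceil$, with $C_0$ so large that
\begin{equation}\label{eq:B}
n^3\sum_{t>B}t\phi^t\to0\qquad\text{and}\qquad \sum_{i\leq n}\PP(\rho(i,\emptyset)>B)\to0.
\end{equation}

\subsection{Rank Gaps}

We first show that a given agent's shortfall has a Gaussian tail, using only the lists of agents outside the couple.

\begin{lemma}\label{lem:tail}
In an independent Mallows market, for all $i,j$ and every integer $s$, there is an event $H_{ij}(s)$ with the following properties. It is determined by the lists of agents other than $m_i$ and $w_j$. It occurs whenever $(m_i,w_j)$ is a stable pair with $r_{m_i}(w_j)\geq i+s$. Its probability is at most $\tau(s)$, where $\tau(s)=1$ for $s\leq0$ and $\tau(s)=Ce^{-cs^2}$ for $s\geq1$. The same holds with the sexes exchanged.
\end{lemma}

\begin{proof}
For $s\leq0$ take the sure event. For $s\geq1$ put $E=\{m_i,w_j\}$. Let $H_{ij}(s)$ be the event that either $\rho(i,E)>s^2$, or there are $1\leq t_1<\dots<t_s$ and $s$ distinct women other than $w_j$, the $\ell$-th of whom has index within $\max\{s^2,t_\ell\}$ of $i+t_\ell$ and has the inversion $(i,i+t_\ell)$.

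If a stable matching contains $(m_i,w_j)$, the couples supplied by Lemma~\ref{lem:short} are disjoint from $E$. Lemma~\ref{lem:local} then shows that $H_{ij}(s)$ occurs when required. There are at most $3s^2t_\ell$ choices for the $\ell$-th woman, and distinct women have independent lists. Therefore
\[
\PP(H_{ij}(s))\leq Ce^{-cs^2}+\sum_{t_1<\dots<t_s}\ \prod_{\ell=1}^s3s^2t_\ell^2\phi^{t_\ell}
\leq Ce^{-cs^2}+\phi^{s^2/4}\Big(3s^2\sum_{t\geq1}t^2\phi^{t/2}\Big)^s.
\]
This has the required form. The argument is symmetric in the two sexes.
\end{proof}

\begin{theorem}\label{thm:gap}
Consider an independent Mallows market with fixed $\phi_m,\phi_w\in(0,1)$ and any $k\geq0$. Let $X$ be either $G$ or $\Gamma$. For large $n$ and every integer $1\leq d\leq n/2$,
\[
c\min\{1,n\phi^d\}\leq\PP\big(X(\mu)\geq d\text{ for every stable }\mu\big)\leq\PP\big(X(\mu)\geq d\text{ for some stable }\mu\big)\leq Cn\phi^d.
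\]
Moreover, the maximum of $|X(\mu)-D|$ over stable matchings $\mu$ is bounded in probability.
\end{theorem}

\begin{proof}
\emph{Upper bound.} The sum $T=\sum_{s\in\mathbb Z}\tau(s)\phi^{-s}$ is finite. By Lemmas~\ref{lem:tail} and \ref{lem:mallows}(a),
\[
\PP((m_i,w_j)\text{ is stable})\leq\sum_y\PP(r_{m_i}(w_j)=y)\,\tau(y-i)\leq\sum_y\phi^{j-y}\tau(y-i)\leq T\phi^{j-i}.
\]
Exchanging the sexes gives the bound $T\phi^{i-j}$. Summing $T\phi^{|i-j|}$ over $i\leq n$ and $|i-j|\geq d$ proves the claim for $G$.

For $\Gamma$, note that the list of $m_i$, the list of $w_j$ and the event $H_{ij}(s)$ are mutually independent. Hence
\[
\PP\big((m_i,w_j)\text{ is stable},\ r_{m_i}(w_j)-r_{w_j}(m_i)\geq d\big)\leq\sum_y\PP(r_{m_i}(w_j)=y)\,\tau(y-i)\,\phi^{i-y+d}.
\]
Since $\sum_j\PP(r_{m_i}(w_j)=y)=1$ for each position $y$, the sum over all pairs is at most $nT\phi^d$. With the sexes exchanged, the corresponding sum is at most $\sum_{y=1}^n\sum_j\tau(y-j)\phi^{j-y+d}\leq nT\phi^d$.

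\medskip
\emph{Lower bound.} Suppose $\phi=\phi_m$. Otherwise exchange the sexes in what follows. Fix an integer $R\geq4$, and associate with $i$ the numbers
\[
(t,j)=(i-R,\ i+R+d)\ \text{ if }X=G,\qquad (t,j)=(i-R-d,\ i+R)\ \text{ if }X=\Gamma.
\]
We use only those $i$ for which $t\geq0$ and $j\leq n$. For large $n$ there are at least $n/3$ of them.

Let $Y_i$ be the event that the list of $m_i$ splits at $t$ and has $w_j$ in position $t+1$. These events are independent, and $\PP(Y_i)\geq c\phi^{d+2R}$. Let $V_i$ be the event that $\rho(i,\{m_i\})<R$, that $\rho(j,\{m_i\})\leq R/2$, and that $w_j$ has no inversion with endpoint $i$ and span at least $R/2$. Then $V_i$ is independent of $Y_i$, and it fails with probability at most $\varepsilon_R=Ce^{-cR}$.

On $Y_i\cap V_i$, every stable matching pairs $m_i$ with $w_j$. Suppose that one does not. By Lemma~\ref{lem:local}, $m_i$ is not matched to a woman of index at most $i-R$, so he would rather have $w_j$. By the same lemma, $w_j$ is single or has a husband of index at least $j-R/2\geq i+R/2$, so she would rather have $m_i$. This contradicts stability.

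When $X=G$, this couple has central gap $R+d$. When $X=\Gamma$, we have $r_{m_i}(w_j)=i-R-d+1$, while $V_i$ implies $r_{w_j}(m_i)>i-R/2$. In both cases $X(\mu)\geq d$ for every stable $\mu$.

Let $Z$ count the events $Y_i$ that occur, and let $Z'\leq Z$ count the events $Y_i\cap V_i$ that occur. Then $\nu=\EE Z\geq cn\phi^{d+2R}$, $\operatorname{Var}Z\leq\nu$, and $\EE(Z-Z')\leq\varepsilon_R\nu$. Choose $R$ with $\varepsilon_R\leq1/2$. The Cauchy--Schwarz inequality gives
\[
\PP(Z'>0)\geq\frac{(\EE Z')^2}{\EE Z^2}\geq\frac{\nu}{4(1+\nu)},
\]
which is the stated lower bound.

For any fixed $R$, the inequalities of Chebyshev and Markov also give
\[
\PP(Z'=0)\leq\PP(Z\leq\nu/2)+\PP(Z-Z'\geq\nu/2)\leq4/\nu+2\varepsilon_R.
\]
Take $d=\lfloor D\rfloor-A$, so that $\nu\geq c\phi^{2R-A}$. The right side becomes arbitrarily small when first $R$ and then the integer $A$ are chosen large. Together with the upper bound at $d=\lceil D\rceil+A$, this proves the last assertion.
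\end{proof}

Thus no rule for selecting a stable matching can avoid a logarithmic gap, and no amount of imbalance makes the gap larger. The theorem also gives the exact speed of convergence in the main theorem of \citet{wang}. For fixed $0<\varepsilon<1/2$, the probability that some stable pair differs by at least $\varepsilon$ in quantile has order $n\phi^{\varepsilon n}$.

\subsection{Isolated Submarkets}

The remaining lower bounds come from small markets that sit inside the large one. For $u+K\leq n$, the \emph{window} $(u,u+K]$ consists of the $K$ men and $K$ women with these indices, with their induced lists. We call it \emph{isolated} if two conditions hold. First, the full list of each of its agents splits at $u$ and at $u+K$. Second, every stable matching matches its agents among themselves, and the matchings so induced are exactly the stable matchings of the window. Gaps, shortfalls and numbers of stable partners in an isolated window are the same whether they are computed in the window or in the whole market.

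The following criterion and its proof are a variant of the cutpoint argument of \citet{hlm}. Given $u$, assign to index $a$ the \emph{height} $u+1-a$. An agent of height $y\geq1$ is \emph{orderly} if he or she prefers height $z$ to height $z'$ whenever $z\geq y/4$ and $z'<z/2$.

\begin{lemma}\label{lem:isolate}
Suppose that all agents of index at most $u$ are orderly, and that the lists of the agents in $(u,u+K]$ split at $u$ and $u+K$. Then that window is isolated.
\end{lemma}

\begin{proof}
Fix a stable matching. We claim that each agent of height $y\geq1$ has a partner of height at least $y/4$. If not, take a counterexample $x$ of greatest height $y$. There are equally many men and women of height at least $y/2$, and $x$ is not matched among them. So some $x'$ on the other side, of height $y'\geq y/2$, is single or has a partner of height less than $y/2$. We have $y'\leq2y$, since otherwise $x'$ would be a higher counterexample. As $x$ and $x'$ are orderly, they block the matching. This proves the claim.

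Hence the agents of index at most $u$ are matched among themselves, and each prefers his or her partner to everyone of index greater than $u$. If the window were not matched within itself, it would contain a man and a woman who are each single or matched to an index greater than $u+K$. These two would block. So the matching induces a stable matching of the window.

Now replace this induced matching by any other stable matching of the window. No agent of index at most $u$ wants to move to an agent in the window, and no agent in the window wants to move to an index greater than $u+K$. The result is therefore stable.
\end{proof}

\begin{lemma}\label{lem:plant}
Let $K=O(\log n)$.
\begin{enumerate}
\item[(a)] Let $\mathcal A$ be a set of profiles for $K$ men and $K$ women that has probability $p$ under independent Mallows lists. Suppose that $\theta^{4K}pn/\log n\to\infty$. Then, with high probability, an independent Mallows market has at least $c\theta^{4K}pn$ isolated windows with profiles in $\mathcal A$.
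\item[(b)] Let $Q$ be a distribution on such profiles under which the law of each list is pointwise at most $n/\log^2n$ times its Mallows law. Then there is a Mallows market that, with high probability, has an isolated window with profile in the support of $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (\ref{eq:B}), in any Mallows market, with high probability no agent of index at most $n$ has an inversion $(a,b)$ with $a\leq n$ and span greater than $B$. On this event all agents of height greater than $8B$ are orderly, for every $u\leq n$. So we need only arrange that the agents of heights $1,\dots,8B$ are orderly. We consider only $8B\leq u\leq n-K$, and we put $L=8B+K$.

An agent of height $y$ fails to be orderly with probability at most $\sum_{z\geq y/4}\sum_{t>z/2}t\phi^t\leq Ce^{-cy}$. Each agent is also orderly with probability at least $c$. To see this, choose $z_0$ with $\sum_{z>z_0}\sum_{t>z/2}t\phi^t\leq1/2$. The list splits at all of $u,u-1,\dots,u-z_0$ with probability at least $\theta^{z_0+1}$. Given these splits, a violation can only involve two heights greater than $z_0$, so it has probability at most $1/2$.

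For (a), consider the event that the agents of heights $1,\dots,8B$ are orderly, the lists in $(u,u+K]$ split at both ends, and the window's profile lies in $\mathcal A$. By the two preceding estimates and Lemma~\ref{lem:mallows}(c), it has probability at least $c\theta^{4K}p$. The events for $u$ and $u'$ are independent if $|u-u'|\geq L$. The number of them that occur therefore has variance at most $2L$ times its mean. Chebyshev's inequality and Lemma~\ref{lem:isolate} finish the proof.

For (b), take $J=\lfloor n/L\rfloor$ disjoint intervals of $L$ indices in $\{1,\dots,n\}$, and select one uniformly. The agents with its first $8B$ indices draw Mallows lists conditioned on being orderly. Its last $K$ indices form the window, whose profile is drawn from $Q$. Extend each window list, by independent Mallows orders on the smaller and on the larger indices, to a full list that splits at both ends.

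Let $F_x$ be the Mallows law of agent $x$, and let $Q_x$ be the law just described for the case that $x$'s interval is selected. Pointwise, $Q_x\leq C(n/\log^2n)F_x\leq JF_x$ for large $n$. When $x$'s interval is not selected, let $x$ draw from the probability measure
\[
\frac{F_x-Q_x/J}{1-1/J}.
\]
Agents who belong to no interval draw from $F_x$. Every list then has exactly its Mallows law, and Lemma~\ref{lem:isolate} applies with high probability.
\end{proof}

We use two small markets. In the first, one man is passed over by $s$ women in succession.

\begin{lemma}\label{lem:stair}
Let $f,t\geq0$ and $s\geq1$ be integers, and put $v=f+1$ and $K=v+s+t$. In a market with $K$ men and $K$ women, one can impose at most one condition on each list so that every stable matching pairs $m_v$ with $w_K$, with shortfall $s$, central gap $s+t$ and mutual gap $f+s$. The Mallows probabilities of the conditions are at least
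\[
c\phi_m^t\ \text{ for }m_v,\qquad c\phi_w^f\ \text{ for }w_K,\qquad c\ell\phi_w^\ell\ \text{ for }w_{f+\ell}\ \ (1\leq\ell\leq s),
\]
and at least $c$ for every other agent.
\end{lemma}

\begin{proof}
Impose the following conditions.
\begin{itemize}
\item For $j\leq f$, each of $m_j$ and $w_j$ prefers the other to everyone of larger index.
\item For $v\leq j<v+s$, man $m_{j+1}$ prefers $w_j$ to every woman of larger index. The list of $w_j$ splits at $j+1$, and she prefers $m_{j+1}$ to $m_v$.
\item The list of $m_v$ splits at $v+s-1$ and continues with $w_K$. Woman $w_K$ ranks $m_v$ first.
\end{itemize}
Take the pairs $(m_j,w_j)$ for $j\leq f$, then the pairs $(m_{j+1},w_j)$ for $v\leq j<v+s$, both in increasing order of $j$, and finally $(m_v,w_K)$. The members of each pair are each other's favorites once the earlier pairs are removed. By induction, every stable matching contains all these pairs. Since $r_{m_v}(w_K)=v+s$ and $r_{w_K}(m_v)=1$, the three quantities are as stated. The probability bounds follow from Lemma~\ref{lem:mallows}(b,c) and from building the order induced on an interval from the top.
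\end{proof}

In the second market, one man is a stable partner of every woman.

\begin{lemma}\label{lem:ladder}
Let $h\geq1$, $K=2h+1$ and $v=h+1$. In a market with $K$ men and $K$ women, fix a list for $m_v$ on which every woman's position is within $b$ of her index. One can impose one condition on each other list so that $m_v$ has $K$ stable partners. Each man's condition has Mallows probability at least $c\phi_m^{4b}$. The condition of the $j$-th woman on $m_v$'s list has probability at least $c\phi_w^{v-j}$ if $j\leq v$, and at least $c(j-v)\phi_w^{j-v}$ if $j>v$.
\end{lemma}

\begin{proof}
Let $y_1,\dots,y_K$ be the list of $m_v$, and let $o_1,\dots,o_{K-1}$ be the other men in central order. Require $o_j$ to rank $y_{j+1}$ first and $y_j$ second among $y_j,\dots,y_K$. Require $y_j$ to have
\[
o_j\succ m_v\succ o_{j-1}\succ o_\ell\qquad\text{for all }\ell>j,
\]
where men who do not exist are omitted from the chain.

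For $1\leq t\leq K$, match $m_v$ with $y_t$, match $o_j$ with $y_j$ for $j<t$, and match $o_j$ with $y_{j+1}$ for $j\geq t$. We check that this is stable. Man $m_v$ would move only to some $y_j$ with $j<t$, and she prefers her husband $o_j$. Consider a pair $(o_\ell,y_j)$ who are not matched to each other. If $\ell>j$ or $\ell=j-1$, she prefers her husband. If $\ell=j$ or $\ell<j-1$, he prefers his wife. Hence each $y_t$ is a stable partner of $m_v$.

The women $y_j,\dots,y_K$ all have index at least $j-b$. The condition on $o_j$ therefore holds if his order on those indices begins with $y_{j+1},y_j$. This has probability at least $(1-\phi_m)^2\phi_m^{4b+1}$.

For $j\leq v$, the condition on $y_j$ holds if her order on the indices at least $j-1$ begins with $o_j,m_v,o_{j-1}$. This has probability at least $(1-\phi_w)^3\phi_w^{v-j+3}$.

For $v<j<K$, we have $o_{j-1}=m_j$ and $o_j=m_{j+1}$. Ask that her list split at $j+1$, and build her order on $[v,j+1]$ by insertion. Before $m_j$ is inserted, $m_v$ has position $p\in\{1,\dots,j-v\}$ with probability at least $(1-\phi_w)\phi_w^{p-1}$. With probability at least $(1-\phi_w)^2\phi_w^{j-v-p+2}$, man $m_j$ is then inserted at the bottom and $m_{j+1}$ directly above $m_v$. Summing over $p$ gives the bound. For $j=K$ it suffices that she rank $m_K$ last, which has probability at least $1-\phi_w\geq ch\phi_w^h$.
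\end{proof}

\subsection{Shortfalls and Stable Partners}

The exponents of $\phi_w$ in Lemma~\ref{lem:ladder} add up to $h(h+1)$. The next lemma shows that this cost is essentially unavoidable, whatever the men's preferences are.

\begin{lemma}\label{lem:partners}
Suppose that $m_i$ has at least $2h+1$ stable partners, where $h\geq1$. Then one can choose at most $9h$ distinct women, and one inversion $(a,b)$ on each of their lists, with total span at least $h^2$. Moreover, each interval $(a,b)$ meets $(i-h,i+h)$, and the woman concerned is a stable partner of $m_a$.
\end{lemma}

\begin{proof}
Mark $2h+1$ stable partners of $m_i$. For each matched woman $w$, let $p(w)$ and $q(w)$ be the indices of her husbands in $\mu_W$ and $\mu_M$, who are her best and worst stable partners. Both $p$ and $q$ are bijections from the matched women onto $\{1,\dots,n\}$. Define the open interval
\[
I(w)=\begin{cases}\big(\min\{q(w),i\},\ \max\{p(w),i\}\big)&\text{if $w$ is marked},\\ \big(q(w),\ p(w)\big)&\text{otherwise},\end{cases}
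\]
where $(a,b)$ is empty if $b\leq a$. A marked woman ranks $m_i$ weakly between her best and worst stable partners. So in both cases the endpoints of a nonempty $I(w)$ are indices of stable partners of $w$, and they form an inversion of her list.

For a half-integer $x$, let $n_x$ be the number of women with $x\in I(w)$. If $x<i$, then $n_x$ is at least the number of marked women with $q<x$. If $x>i$, then
\begin{align*}
n_x&\geq\#\{w:q<x<p\}+\#\{w\text{ marked}:q>x,\ p>x\}\\
&=\#\{w:p<x<q\}+\#\{w\text{ marked}:q>x,\ p>x\}\ \geq\ \#\{w\text{ marked}:q>x\}.
\end{align*}
The equality holds because $p$ and $q$ are bijections onto the same set. The marked women have distinct values of $q$, so
\[
\sum_{|x-i|<h}n_x\geq\sum_{w\text{ marked}}\min\{|q(w)-i|,h\}\geq2(1+\dots+h)\geq h^2.
\]
Thus the intervals that meet $(i-h,i+h)$ have total length at least $h^2$.

At most $3(2h+1)$ women are marked or have $p$ or $q$ within $h$ of $i$. Any other interval that meets $(i-h,i+h)$ contains it. If there are at least $h$ intervals of this last kind, choose $h$ of them. Their total length is at least $2h^2$. Otherwise choose all the intervals that meet $(i-h,i+h)$. There are at most $7h+2\leq9h$ of them.
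\end{proof}

To turn this into a probability bound, we must limit the number of women who could supply the inversions. If the men's lists are arbitrary, these women need not have indices near $i$. We locate them by first solving the market formed by the men well ahead of $m_i$.

\begin{proposition}\label{prop:onesided}
Fix $\phi_w\in(0,1)$ and let $k\geq0$ be arbitrary. Let the women's lists be independent with law $F_{\phi_w,n}$, and let the men's profile be arbitrary but independent of the women's profile. With high probability,
\[
S(\mu)\leq\sqrt{2D_w}+C\log\log n\ \text{ for every stable }\mu,\qquad\text{and}\qquad N\leq2\sqrt{D_w}+C\log\log n.
\]
\end{proposition}

\begin{proof}
Condition on the men's lists. We use only the first property of $B$ in (\ref{eq:B}), for the coefficient $\phi_w$. Let $W^*$ be the set of women who are among the first $n$ choices of some man, so that $|W^*|\leq n^2$. In a stable matching, a man's wife and all the women he prefers to her are matched, so they lie in $W^*$. This remains true if some men are removed from the market. Let $\mathcal G$ be the event that no woman in $W^*$ has an inversion of span greater than $B$. By (\ref{eq:B}), it holds with high probability.

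Fix $i$ and put $u=\max\{0,i-3B-1\}$. Run deferred acceptance with only $m_1,\dots,m_u$, and let $U$ be the set of $u$ women who end up matched. For each man with index within $2B$ of $i$, take his first $6B+1$ choices outside $U$, or all of them if there are fewer. Let $\mathcal C_i$ be the union of these sets. Then $|\mathcal C_i|\leq35B^2$, and $\mathcal C_i$ is determined by the women's orders on $m_1,\dots,m_u$.

We claim that, on $\mathcal G$, the set $\mathcal C_i$ contains every stable partner of every $m_a$ with $|a-i|\leq2B$. Fix a stable matching $\mu$. Continuing deferred acceptance with the remaining men can only improve the position of a woman in $U$, and it ends at $\mu_M$, her worst stable matching. So her husband in $\mu$ has index at most $u+B$. If $U$ is nonempty then $a>u+B$, and hence $\mu(m_a)\notin U$. Next, every woman whom $m_a$ weakly prefers to $\mu(m_a)$ has a husband whom she weakly prefers to $m_a$, so that husband has index at most $a+B$. The women of $U$ occupy $u$ of the men with such indices. Thus $m_a$ weakly prefers at most $a+B-u\leq6B+1$ women outside $U$ to his wife. This proves the claim.

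A \emph{$(q,\sigma)$-certificate at $i$} consists of at most $q$ distinct women in $\mathcal C_i$ and one inversion on each of their lists. We require all endpoints to be within $2B$ of $i$, all spans to be at most $B$, and the total span to be at least $\sigma$. The endpoints exceed $u$. Given the women's orders on $m_1,\dots,m_u$, their orders on the remaining men are still independent Mallows lists. There are at most $CB^4$ ways to choose one woman and one pair of endpoints, and a pair of span $t\leq B$ is an inversion with probability at most $B\phi_w^t$. Therefore
\begin{equation}\label{eq:cert}
\PP\big(\text{there is a $(q,\sigma)$-certificate at some }i\big)\leq n(CB^5)^q\phi_w^\sigma\leq\phi_w^{\,\sigma-D_w}\,e^{Cq\log\log n}.
\end{equation}

On $\mathcal G$, Lemma~\ref{lem:short} and the claim turn a shortfall of at least $s$ into an $(s,s^2/2)$-certificate. For $h\leq B$, Lemma~\ref{lem:partners} and the claim turn $2h+1$ stable partners into a $(9h,h^2)$-certificate. Take
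\[
s=\big\lceil\sqrt{2D_w}+A\log\log n\big\rceil,\qquad h=\big\lceil\sqrt{D_w}+A\log\log n\big\rceil.
\]
Then $s^2/2-D_w\geq(A/2)s\log\log n$ and $h^2-D_w\geq Ah\log\log n$. For a large constant $A$, the bound (\ref{eq:cert}) tends to zero in both cases.
\end{proof}

Men with Mallows preferences attain both bounds, including the order of the second term.

\begin{theorem}\label{thm:root}
Consider an independent Mallows market with fixed $\phi_m,\phi_w\in(0,1)$ and any $k\geq0$. With high probability, every stable matching $\mu$ satisfies
\[
c\log\log n\leq S(\mu)-\sqrt{2D_w}\leq C\log\log n,
\]
and the largest number of stable partners of a man satisfies
\[
c\log\log n\leq N-2\sqrt{D_w}\leq C\log\log n.
\]
\end{theorem}

\begin{proof}
The upper bounds are Proposition~\ref{prop:onesided}. For the lower bounds, put $\lambda=\log(1/\phi_w)$ and $\delta=(\log\log n)/(8\lambda)$.

Apply Lemma~\ref{lem:stair} with $f=t=0$ and $s=\lfloor\sqrt{2D_w}+\delta\rfloor$. All its conditions hold with probability $p\geq c^s\,s!\,\phi_w^{s^2/2}$. Since $\log s=(\frac12+o(1))\log\log n$,
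\[
\log(\theta^{4K}pn)\geq s\log s-(1+o(1))\lambda\delta s-O(s)=\big(\tfrac38-o(1)\big)s\log\log n.
\]
By Lemma~\ref{lem:plant}(a), with high probability an isolated window satisfies the conditions. Then $S(\mu)\geq s$ for every stable $\mu$.

Next apply Lemma~\ref{lem:ladder} with $h=\lfloor\sqrt{D_w}+\delta\rfloor$ and $b=0$. Man $m_v$ has the central order as his list with probability at least $(1-\phi_m)^K$. So all the conditions hold with probability $p\geq c^h\,h!\,\phi_w^{h^2}$, and
\[
\log(\theta^{4K}pn)\geq h\log h-(2+o(1))\lambda\delta h-O(h)=\big(\tfrac14-o(1)\big)h\log\log n.
\]
Lemma~\ref{lem:plant}(a) now gives $N\geq2h+1$ with high probability.
\end{proof}

The leading terms involve only the women's coefficient. A man's protection against a bad outcome comes from agreement on the other side of the market. The bound on multiplicity also contrasts with the balanced uniform model: there a typical man has of order $\log n$ stable partners, while here even the most exceptional man has of order $\sqrt{\log n}$. When $k=0$, the corresponding statements for women follow by symmetry. We do not determine the coefficients of $\log\log n$.

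\subsection{Dependent Preferences}

We now keep the Mallows law of each list and allow any dependence between lists. This covers shocks that several agents share, as well as attraction that tends to be mutual.

\begin{theorem}\label{thm:dep}
Fix $\phi_m,\phi_w\in(0,1)$ and let $k\geq0$ be arbitrary. There is a constant $C$ such that, with $\eta=C\log\log n$, every Mallows market satisfies
\[
G(\mu)\leq D_m+D_w+\eta,\qquad\Gamma(\mu)\leq2D+\eta,\qquad S(\mu)\leq D_w+\eta,\qquad N\leq2D_w+\eta
\]
for all stable $\mu$, with high probability. For each of these four inequalities, there is a Mallows market in which the reverse inequality, with $-\eta$ in place of $\eta$, holds for all stable $\mu$ with high probability.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} By (\ref{eq:B}) and Lemma~\ref{lem:local}, with high probability every stable pair has length at most $B$. Put $b_m=\lceil D_m+A\log\log n\rceil$ and $b_w=\lceil D_w+A\log\log n\rceil$. The probability that some woman of index at most $n+B$ has an inversion of span greater than $b_w$, with an endpoint within $B$ of her own index, is at most $CnBb_w\phi_w^{b_w}$. This tends to zero for a large constant $A$, and the same argument applies to men. So with high probability the following holds:
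\begin{quote}
Every inversion on a man's list that involves one of his stable partners has span at most $b_m$. Every inversion on a woman's list that involves one of her stable partners has span at most $b_w$.
\end{quote}

Consider a couple in a stable matching, with leader $x$, other member $y$ and length $g$. As in Lemma~\ref{lem:local}, at least $g$ agents on $y$'s side have smaller index than $y$ and are single or matched to an agent of larger index than $x$. For each such $y'$, either $x$ prefers $y$ to $y'$, or $y'$ has a partner whom he or she prefers to $x$. If $x$ is a man, the first case occurs at most $b_m$ times and the second at most $b_w$ times. If $x$ is a woman, these two bounds are exchanged. Hence $g\leq b_m+b_w$.

For a stable pair $(m_i,w_j)$, Lemma~\ref{lem:short} gives $r_{m_i}(w_j)\leq i+b_w$ and $r_{w_j}(m_i)\leq j+b_m$. Woman $w_j$ ranks $m_i$ above at most $b_w$ men of smaller index, so $r_{w_j}(m_i)\geq i-b_w$. Likewise $r_{m_i}(w_j)\geq j-b_m$. Therefore $S(\mu)\leq b_w$ and $\Gamma(\mu)\leq2\max\{b_m,b_w\}$.

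Finally, use $p$ and $q$ from the proof of Lemma~\ref{lem:partners}. Every stable partner of $m_i$ has $p\leq i+b_w$ and $q\geq i-b_w$. At most $i+b_w$ women have $p\leq i+b_w$. Since every matched woman has $p\leq q+b_w$, they include all women with $q<i-b_w$, of whom there are at least $i-b_w-1$. Hence $N\leq2b_w+1$.

\medskip
\emph{Examples.} Let $s$ and $t$ be the largest integers for which $\phi_w^{-s}$ and $\phi_m^{-t}$ are at most $n/\log^3n$. Then $s=D_w-O(\log\log n)$ and $t=D_m-O(\log\log n)$. Use Lemma~\ref{lem:stair} with $f=s$, and let $Q$ draw each list from its Mallows law conditioned on the stated requirement. Each marginal of $Q$ is at most $Cn/\log^3n$ times the Mallows law. Lemma~\ref{lem:plant}(b) gives a Mallows market in which, with high probability, every stable $\mu$ has
\[
G(\mu)\geq s+t,\qquad\Gamma(\mu)\geq2s,\qquad S(\mu)\geq s.
\]
If $D_m>D_w$, exchanging the sexes in the small market gives an example with $\Gamma(\mu)\geq2t$.

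For $N$, use Lemma~\ref{lem:ladder} with $h=s$. Choose $b=O(\log\log n)$ with $2K\phi^b\leq1/2$. Let $Q$ first draw the list of $m_v$, conditioned on every position being within $b$ of its index. By Lemma~\ref{lem:mallows}(a), this event has probability at least $1/2$. Given his list, draw each other list conditioned on its requirement. Each conditional law is at most $C\max\{\phi_m^{-4b},\phi_w^{-h}\}\leq n/\log^2n$ times the Mallows law, and averaging over the list of $m_v$ preserves this bound. Lemma~\ref{lem:plant}(b) gives a Mallows market with $N\geq2s+1$ with high probability.
\end{proof}

No individual list in these examples can be told apart in distribution from a list in the independent model. The square roots in Theorem~\ref{thm:root} are thus a consequence of independence across agents, and no proof based on marginal distributions alone can reach them.

\subsection{Rate of Welfare Equivalence}

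Following \citet{wang}, let $A_M(\mu)$ be the average rank that men give their wives, and let $A_W(\mu)$ be the average rank that matched women give their husbands. His argument places both within $O(\log(n+k))$ of $(n+1)/2$. The true order of the error is a constant. The upper bound below is in the spirit of Theorem A of \citet{gmm}, but it allows dependent lists. For a balanced market with equal coefficients, the lower bound is implicit in \citet{hlm}.

\begin{corollary}
Fix $\phi_m,\phi_w\in(0,1)$ and let $k\geq0$ be arbitrary. In every Mallows market,
\[
\EE\max_{\mu\text{ stable}}\Big(\Big|A_M(\mu)-\frac{n+1}2\Big|+\Big|A_W(\mu)-\frac{n+1}2\Big|\Big)\leq C.
\]
In an independent Mallows market, $A_M(\mu_W)-A_M(\mu_M)\geq c$ and $A_W(\mu_M)-A_W(\mu_W)\geq c$ with high probability.
\end{corollary}

\begin{proof}
Let $Z_i$ be the largest value of $|r_{m_i}(w)-i|+|r_w(m_i)-i|$ over the stable partners $w$ of $m_i$. If $\rho(i,\emptyset)\leq g$, all these partners have index within $g$ of $i$. By Lemma~\ref{lem:mallows}(a),
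\[
\PP(Z_i>3g)\leq\PP(\rho(i,\emptyset)>g)+4(2g+1)\phi^g.
\]
Hence $\EE Z_i\leq C$ by (\ref{eq:rho}). The maximum in the statement is at most $\frac1n\sum_iZ_i$.

For the second assertion, take the profile with $K=2$ in which each man ranks first the woman of his own index and each woman ranks first the man of the other index. It has two stable matchings. By Lemma~\ref{lem:plant}(a), with high probability at least $cn$ isolated windows have this profile. So at least $cn$ men rank their wife in $\mu_W$ strictly below their wife in $\mu_M$, and no man ranks her above. The same reasoning applies to women.
\end{proof}

It follows that each welfare ratio considered by \citet{wang} is $1+O(1/n)$ in probability, with no restriction on the imbalance. In an independent market, the ratio between a side's average ranks in its worst and best stable matchings is at least $1+c/n$ with high probability, so this rate cannot be improved.

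\begin{thebibliography}{99}

\bibitem[Ashlagi et~al.(2017)]{akl}
Ashlagi, I., Kanoria, Y., and Leshno, J.~D. (2017). Unbalanced random matching markets: The stark effect of competition. \emph{Journal of Political Economy}, 125(1):69--98.

\bibitem[Bhatnagar and Peled(2015)]{bp}
Bhatnagar, N. and Peled, R. (2015). Lengths of monotone subsequences in a Mallows permutation. \emph{Probability Theory and Related Fields}, 161:719--780.

\bibitem[Gale and Shapley(1962)]{gs}
Gale, D. and Shapley, L.~S. (1962). College admissions and the stability of marriage. \emph{American Mathematical Monthly}, 69(1):9--15.

\bibitem[Gimbert et~al.(2019)]{gmm}
Gimbert, H., Mathieu, C., and Mauras, S. (2019). Two-sided matching markets with correlated random preferences. arXiv:1904.03890.

\bibitem[Gusfield and Irving(1989)]{gi}
Gusfield, D. and Irving, R.~W. (1989). \emph{The Stable Marriage Problem: Structure and Algorithms}. MIT Press.

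\bibitem[Hoffman et~al.(2023)]{hlm}
Hoffman, C., Levy, A., and Mossel, E. (2023). Stable matchings with correlated preferences. arXiv:2312.14813.

\bibitem[Holzman and Samet(2014)]{hs}
Holzman, R. and Samet, D. (2014). Matching of like rank and the size of the core in the marriage problem. \emph{Games and Economic Behavior}, 88:277--285.

\bibitem[Knuth et~al.(1990)]{kmp}
Knuth, D.~E., Motwani, R., and Pittel, B. (1990). Stable husbands. \emph{Random Structures \& Algorithms}, 1(1):1--14.

\bibitem[Mallows(1957)]{mallows}
Mallows, C.~L. (1957). Non-null ranking models. I. \emph{Biometrika}, 44:114--130.

\bibitem[Pittel(1989)]{pittel}
Pittel, B. (1989). The average number of stable matchings. \emph{SIAM Journal on Discrete Mathematics}, 2(4):530--549.

\bibitem[Wang(2026)]{wang}
Wang, B. (2026). Random matching markets with correlated preferences. arXiv:2603.24526.

\end{thebibliography}

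\end{document}
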